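\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Packet-Level Peak Age-of-Information Safety\\ with No-Regret Learning: A Tight $\ln\ln T$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real-time controller acts on the packets it receives, but the known no-regret scheduler with hard peak Age-of-Information (peak AoI, PAoI) deadlines protects a fluid state in which transmitters share every slot. We determine the cost of sending one packet per slot instead. PAoI-Round executes any safe fluid schedule online, on an arbitrary channel trace that is fixed in advance and in which a packet refreshes at most $k$ sensors. With probability $1-\delta$, all packet-level ages over $T$ slots stay within a factor $(1+\eps)\ln\ln(T/\delta)+O(\log(k/\eps))$ of their fluid deadlines. The factor does not depend on the number of sensors, the deadlines or the service rates, and it improves exponentially on the $\Theta(\log T)$ loss of independent sampling. Each transmitter is chosen with probability exactly equal to its fluid share, so expected regret under affine losses is unchanged. We also show that no causal scheduler can guarantee a factor below $\ln\ln T+\frac12\log_2k-5$, for large $T$ and $k\le T^{1/4}$. The upper bound rests on an online local lemma, which turns any sparse family of Chernoff bounds into doubly exponential bounds on all time windows.
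\end{abstract}

\section{Introduction}
\label{sec:intro}

Wireless control loops in factories, vehicles and power grids fail when their measurements become too old. Their timing requirement is therefore a deadline on the Age of Information (AoI)~\cite{kaul} of each sensor, to be met in every slot. Zhang and Mo~\cite{zhangmo} showed that such deadlines are compatible with online learning on adversarial channels. Their scheduler, OCO-PAoI-Hard, has $O(\sqrt T)$ regret and misses no deadline as long as a safe action exists. However, it divides each slot among the transmitters, and its guarantee concerns the resulting fluid age. They show that a safe fractional action may have no safe single-packet version, and leave packet-level rounding open. We ask by how much a deadline must grow when a fluid schedule is executed online with one packet per slot, if the regret is to be preserved.

Existing tools answer this only in part. Sampling each transmitter independently from the fluid shares preserves regret but loses a factor $\Theta(\log T)$. Two sensors with shares $1/2$ have fluid age at most $2$, yet one of them will wait about $\log_2T$ slots. Pinwheel schedules and cup games allow a sensor to be served whenever it becomes urgent, which an adversarial channel does not. Online correlated selection respects availability, but in that model a choice fully serves exactly one element. It thus excludes partial service and common observations, through which one packet refreshes several sensors.

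We give a rounding layer, PAoI-Round, for the full model of~\cite{zhangmo}, together with a matching lower bound. If a packet refreshes at most $k\le T^{1/4}$ sensors, the best factor that can be guaranteed with high probability is
\begin{equation}
(1+o(1))\ln\ln T+\Theta(\log k).
\label{eq:law}
\end{equation}
The layer samples independently almost all the time. When a sensor has been unusually unlucky, the decisions that affect it are made greedily for a while. We prove that these interventions form small clusters, and that the damage within a cluster is logarithmic in its size. Table~\ref{tab:comparison} places the result among earlier rounding rules.

\begin{table}[t]
\caption{Online rounding rules. ``Gap'' is the fluid service that a sensor can be owed in a window without receiving a packet, at failure probability $\delta$.}
\label{tab:comparison}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.2}
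\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Service & Windows & Gap\\
\hline
Independent & general & all & $\Theta(\log\frac1\delta)$\\
\hline
Two-way~\cite{gao} & $0/1$, $k=1$ & prefixes & $\Theta(\log\log\frac1\delta)$\\
\hline
Multiway~\cite{gao} & $0/1$, $k=1$ & prefixes & $O(\log^{1/3}\frac1\delta)$\\
\hline
Ours & general & all & $(1+\eps)\ln\ln\frac1\delta+O(\log\frac k\eps)$\\
\hline
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item \textbf{Packet-level safety with no regret.} PAoI-Round has a doubly exponential AoI tail and exact marginals, and it raises each mean age by only an $O(\eps)$ fraction of the deadline. It needs neither the horizon nor the deadlines. On every sample path, even against an adaptive channel, it loses only a factor $O(\log NT)$ for $N$ sensors and fixed $\eps$ (Theorem~\ref{thm:main}, Corollary~\ref{cor:regret}).
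\item \textbf{Matching lower bound.} The coefficient of $\ln\ln T$ in~\eqref{eq:law}, the order of the $\log k$ term and the order of the sample-path bound are all optimal (Theorem~\ref{thm:lower}).
\item \textbf{An online local lemma.} For sparse families of tests, online selection replaces the Chernoff term $\ln(1/\delta)$ by $\ln\ln(1/\delta)$ (Theorem~\ref{thm:lll}). This gives unbiased online rounding for column-sparse linear systems, with relative error $\eps$ and doubly logarithmic additive error on every window (Theorem~\ref{thm:window}).
\end{itemize}

\section{Related Work}
\label{sec:related}

The closest work lies in deadline scheduling, online rounding and algorithmic versions of the local lemma.

\subsection{AoI Deadlines and Perpetual Scheduling}

AoI thresholds on a static channel lead to pinwheel-type problems~\cite{lithreshold}, and Mendoza-Cadena et al.~\cite{mendoza} treat perpetual scheduling over a fixed set system. Adversarial AoI has been studied through competitive ratios, without~\cite{bhattacharjee} and with~\cite{mandal} channel state information. In cup games, the deterministic backlog is logarithmic~\cite{dietzsleator} and randomization can make it doubly logarithmic~\cite{dietzraman,bender}. Those strategies may empty any cup at any time. Our lower bound adapts the shrinking-set adversary of that literature.

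\subsection{Online Rounding and Discrepancy}

Gao et al.~\cite{gao} show that an element offered in $r$ two-way rounds can be left unselected with probability only $2^{-2^r+1}$, which is optimal. For arbitrary shares of total mass $w$ they obtain $\exp(-\Omega(w^3))$. Both bounds count from the first round. Blanc and Charikar~\cite{blanc} treat unions of windows; see also~\cite{huang}. For makespan on $M$ unrelated machines, Li and Xian~\cite{lixian}, improving on~\cite{lattanzi}, round online with loss $O(\log\log M/\log\log\log M)$. That is an upper bound on cumulative load with $k=1$, whereas AoI needs a lower bound on service in every window.

Against an oblivious adversary, online vector balancing has prefix discrepancy $\Theta(\sqrt{\log T})$~\cite{krr}, and sparsity does not remove the lower bound~\cite{at2}. Doubly logarithmic discrepancy is known for random sparse vectors~\cite{at1}. Theorem~\ref{thm:window} attains a doubly logarithmic additive term on worst-case sparse inputs by allowing a small relative error.

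\subsection{The Algorithmic Local Lemma}

Our selector borrows the freezing of endangered constraints from Beck~\cite{beck}, the counting of connected witnesses from Beck and Alon~\cite{beck,alon}, and pessimistic estimators from Raghavan~\cite{raghavan}. Li and Xian~\cite{lixian} already combine random choices online with a deterministic rule on small components. Rounding one binary digit at a time comes from discrepancy theory~\cite{lsv}. We add three ingredients. Weights that decay between blocks handle all windows and confidence levels in one run. A random rotation gives exact marginals. A final multiway step gives the sharp leading constant.

\section{Problem Setup}
\label{sec:problem}

We write $[N]=\{1,\dots,N\}$ and $[z]_+=\max\{z,0\}$. The probability simplex in $\mathbb R^N$ is $\Delta_N$, with vertices $e_j$. A \emph{window} is a set of consecutive slots or rounds. The letter $c$ denotes an absolute constant that may change between occurrences.

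\subsection{System Model and Task Definition}

As in~\cite{zhangmo}, slot $t$ starts by revealing a refresh matrix $C_t\in[0,1]^{N\times N}$. The entry $C_{t,ij}$ is the service that sensor $i$ obtains from transmitter $j$. A fluid scheduler chooses $x_t\in\Delta_N$, and the fluid ages follow
\begin{equation}
A_{t+1}^i=1+(1-y_{t,i})A_t^i,\qquad y_t=C_tx_t.
\label{eq:fluid}
\end{equation}
A packet scheduler chooses one transmitter $J_t\in[N]$. Starting from $\widehat A_1=A_1$, the packet-level ages follow
\begin{equation}
\widehat A_{t+1}^i=1+(1-\widehat y_{t,i})\widehat A_t^i,\qquad \widehat y_t=C_te_{J_t}.
\label{eq:packet}
\end{equation}
For $0/1$ matrices, \eqref{eq:packet} is the usual AoI. The task is to choose $J_t$ online so that $\Prb[J_t=j]=x_{t,j}$ and $\widehat A_t^i\le KD_i$, where $D_i$ is the fluid deadline and the factor $K$ is as small as possible.

\subsection{Assumptions}
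\label{sec:assumptions}

\begin{assumption}[Causal fluid safety]
\label{ass:safe}
The pair $(C_t,x_t)$ is known before $J_t$ is chosen, and $1\le A_t^i\le D_i$ for all $t$ and $i$.
\end{assumption}

\begin{assumption}[Fan-out]
\label{ass:k}
Each column of each $C_t$ has at most $k$ non-zero entries.
\end{assumption}

\begin{assumption}[Oblivious trace]
\label{ass:obl}
The sequence $(C_t,x_t)$ and the losses are fixed before the packet scheduler draws its random bits. They are revealed online.
\end{assumption}

Independent sensors have $k=1$, and $k=N$ is always valid. One source of safe schedules is \cite[Thm.~1]{zhangmo}, which states the following. Suppose that $1\le A_1^i\le D_i$, and that the losses $f_t$ are convex with subgradients of norm at most $G$. Suppose also that every safe set
\[
\mathcal K_t=\{x\in\Delta_N:1+(1-(C_tx)_i)A_t^i\le D_i\ \forall i\}
\]
met by OCO-PAoI-Hard is non-empty. Then, with step sizes $\sqrt2/(G\sqrt t)$, its schedule satisfies Assumption~\ref{ass:safe}, and every $u\in\bigcap_{t\le T}\mathcal K_t$ satisfies
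\begin{equation}
\sum_{t\le T}\bigl(f_t(x_t)-f_t(u)\bigr)\le\tfrac{3}{\sqrt2}\,G\sqrt T.
\label{eq:source}
\end{equation}
That algorithm is deterministic, so Assumption~\ref{ass:obl} holds whenever the environment does not react to the transmitted packets.

\begin{remark}[Random erasures]
If the entries of $C_t$ are success probabilities of independent erasure channels, then \eqref{eq:packet} is the mean age given the transmissions. No scheduler can improve on $\log T$ for the realized age in that case. A single link with success probability $1/2$ has fluid age at most $2$, but suffers $\Theta(\log T)$ consecutive erasures.
\end{remark}

\section{The PAoI-Round Algorithm}
\label{sec:algorithm}

The algorithm is assembled from independent instances of one \emph{selector}, with integer parameters $m\ge2$, $d\ge1$ and a slack $\beta\in(0,1/2]$. In round $r$ the selector is shown at most $d$ \emph{tests} and returns an option $o_r\in\mathbb Z_m$. Each shown test $a$ comes with a score $\phi_{r,a}:\mathbb Z_m\to[-\infty,\infty)$ such that
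\begin{equation}
\frac1m\sum_{o\in\mathbb Z_m}e^{\phi_{r,a}(o)}\le1.
\label{eq:score}
\end{equation}
A test may be shown in any number of rounds, and the aim is to keep its total score small on every window.

Each test has $m$ \emph{copies}, and copy $\rho\in\mathbb Z_m$ gives $\omega$ the score $\phi_{r,a}(\omega+\rho)$. The rounds in which a copy is shown are cut into consecutive \emph{blocks} of $s$ rounds. Blocks of different copies are distinct objects. Let $\mathcal B_r$ be the set of at most $md$ blocks that contain round $r$, and let $\phi_B$ be the current score of $B\in\mathcal B_r$. Algorithm~\ref{alg:select} keeps a counter $F_B$ and a weight $W_B$ for each block.

\begin{algorithm}[t]
\caption{$\textsc{Select}(m,d,\beta)$}
\label{alg:select}
\begin{algorithmic}[1]
\STATE let $s$ be the least positive integer with $\beta s\ge28\ln(smd)$
\STATE set $H\gets smd$ and draw $\pi$ uniformly from $\mathbb Z_m$
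\FOR{$r=1,2,\dots$}
\STATE \textbf{open} each new block $B\in\mathcal B_r$ with $F_B\gets0$ and $W_B\gets\max\{1,W_{B^-}/H^3\}$, where $B^-$ is the previous block of the same copy ($W_B\gets1$ if there is none)
\IF{$F_B<24\ln H$ for all $B\in\mathcal B_r$}
\STATE \textbf{free round:} draw $\omega_r$ uniformly from $\mathbb Z_m$
\STATE $F_B\gets[F_B+\phi_B(\omega_r)]_+$ for $B\in\mathcal B_r$
\ELSE
\STATE \textbf{steered round:} let $\omega_r$ minimize $\sum_{B\in\mathcal B_r}W_Be^{\phi_B(\omega)}$
\STATE $W_B\gets\max\{1,W_Be^{\phi_B(\omega_r)}\}$ for $B\in\mathcal B_r$
\ENDIF
\STATE \textbf{output} $o_r\gets\omega_r+\pi$
\ENDFOR
\end{algorithmic}
\end{algorithm}

PAoI-Round (Algorithm~\ref{alg:main}) has an accuracy $\eps\in(0,1/2]$ and an integer resolution $b\ge0$. It first coarsens $x_t$ to a vector $\widetilde x_t$ whose entries are multiples of $2^{-b}$, and then picks a transmitter from $\widetilde x_t$.

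\emph{Coarsening.} Level $l\ge1$ removes one binary digit. It owns a selector $\textsc{Select}(2,4k,\lambda_l^2/2)$, where $\lambda_l=\eps/(8l^2)$, and reads the output as a sign $\sigma=(-1)^o$. To process two transmitters $j,j'$, it forms $u=C_t(e_j-e_{j'})$. For each $i$ with $u_i\ne0$ it finds the integer $g\ge0$ with $2^{-g-1}<|u_i|\le2^{-g}$, and shows two tests $(i,g,\pm)$ with scores
\begin{equation}
\pm\lambda_l2^gu_i\sigma-\lambda_l^2/2.
\label{eq:signscore}
\end{equation}
These satisfy \eqref{eq:score} because $\cosh z\le e^{z^2/2}$.

\emph{Final step.} Let $b\ge1$ and $m=2^b$. Make a list $(j_o)_{o\in\mathbb Z_m}$ in which transmitter $j$ occurs $m\widetilde x_{t,j}$ times, and put $\widetilde y_t=C_t\widetilde x_t$. For each $i$ with $\widetilde y_{t,i}>0$, let $\theta$ be the least element of $\{1\}\cup\{2^{-g}:g\ge b\}$ that is at least $\max_oC_{t,ij_o}$. The selector $\textsc{Select}(m,mk,\eps/m^2)$ is shown the test $(i,\theta)$ with score
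\begin{equation}
\bigl((1-\eps)\widetilde y_{t,i}-\Lambda C_{t,ij_o}\bigr)/\theta,\qquad\Lambda=\ln(1/\eps).
\label{eq:finalscore}
\end{equation}
This satisfies \eqref{eq:score} because $e^{-\Lambda z}\le1-(1-\eps)z$ on $[0,1]$. Since $\max_oC_{t,ij_o}>\theta/m$, we also have
\begin{equation}
\widetilde y_{t,i}\ge\theta/m^2.
\label{eq:theta}
\end{equation}

\begin{algorithm}[t]
\caption{PAoI-Round, slot $t$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{observe} $(C_t,x_t)$; set $h_t\gets\lceil\log_2(2Nt^2)\rceil$, $Q\gets2^{b+h_t}$
\STATE \textbf{quantize:} draw $U$ uniformly from $[0,1)$; with $S_j=\sum_{j'\le j}x_{t,j'}$, set $x^{(h_t)}_{t,j}\gets(\lfloor QS_j+U\rfloor-\lfloor QS_{j-1}+U\rfloor)/Q$
\FOR{$l=h_t,\dots,1$}
\STATE pair, in index order, the $j$ for which $2^{b+l}x^{(l)}_{t,j}$ is odd
\STATE for each pair $(j,j')$, get a sign $\sigma$ from level $l$ via \eqref{eq:signscore}
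\STATE $x_t^{(l-1)}\gets x_t^{(l)}+2^{-b-l}\sum_{(j,j')}\sigma\,(e_j-e_{j'})$
\ENDFOR
\STATE $\widetilde x_t\gets x_t^{(0)}$
\STATE \textbf{transmit} $J_t\gets j_o$, with $o$ from the final selector via \eqref{eq:finalscore}
\end{algorithmic}
\end{algorithm}

\subsection{Implementation Considerations}

The integers $2^{b+l}x_{t,j}^{(l)}$ have an even sum, so the pairing in line~4 exists. Line~6 keeps them non-negative and makes them all even. Hence $x_t^{(l)}\in\Delta_N\cap2^{-b-l}\mathbb Z^N$ at every level. For $b=0$ the vector $\widetilde x_t$ is already a vertex, and the final step is omitted. Each selector keeps its state from slot to slot. Slot $t$ takes $O(Nk\log(2Nt)+k8^b)$ elementary operations on real numbers and table entries.

\subsection{Per-Step Reasoning}

The two variables of a block have separate roles. The counter $F_B$ records bad luck in free rounds, and only this counter can trigger steering. The weight $W_B$ records harm suffered in steered rounds, and it decides whom steering favors. Harm caused by steering therefore never triggers further steering. The rotation $\pi$ removes the bias of the greedy choices, and it is harmless because all $m$ rotations of each test are protected.

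\section{Main Results}
\label{sec:main}

We first bound the packet-level age by a service deficit (\S\ref{sec:reduction}). We then analyze the selector (\S\ref{sec:lll}) and the coarsening (\S\ref{sec:window}), and combine them (\S\ref{sec:mainthm}). The lower bound (\S\ref{sec:lower}) and a margin result (\S\ref{sec:margin}) follow.

\subsection{AoI-to-Deficit Reduction}
\label{sec:reduction}

\begin{lemma}[Age is controlled by the deficit]
\label{lem:deficit}
Fix a sensor $i$ and $\kappa>0$. Let $Z_1=0$ and $Z_{t+1}=[Z_t+y_{t,i}-\kappa\widehat y_{t,i}]_+$. Under Assumption~\ref{ass:safe},
\[
\widehat A_t^i\le A_t^i+D_i(\kappa+Z_t)\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Drop the index $i$ and induct on $t$, starting from $\widehat A_1=A_1$. By \eqref{eq:fluid} and \eqref{eq:packet}, slot $t$ changes $\widehat A-A$ by $y_tA_t-\widehat y_t\widehat A_t$. If $\widehat A_t\ge\kappa D$, this is at most $D(y_t-\kappa\widehat y_t)\le D(Z_{t+1}-Z_t)$. Otherwise $\widehat A_{t+1}-A_{t+1}\le\widehat A_t<\kappa D$, because $A_{t+1}\ge1$.
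\end{proof}

Unrolling the recursion shows that $Z_{t+1}$ is the largest value of $\sum_{\tau\in I}(y_{\tau,i}-\kappa\widehat y_{\tau,i})$ over windows $I$ that end at $t$ or are empty. So we must control all these windows together.

\subsection{An Online Local Lemma}
\label{sec:lll}

With independent uniform options, \eqref{eq:score} says that the total score on a window exceeds $v$ with probability at most $e^{-v}$. The selector lowers this threshold from $v$ to about $\ln v$.

\begin{theorem}[Online local lemma]
\label{thm:lll}
Run Algorithm~\ref{alg:select} on an input fixed in advance.
\begin{enumerate}
\item[(i)] Each $o_r$ is uniform on $\mathbb Z_m$. Each round is steered with probability at most $(\beta/d)^{22}$.
\item[(ii)] For each test $a$, round $r$ and $v\ge1$, with probability at least $1-e^{-v}$ all windows $I$ ending at $r$ satisfy
\begin{equation}
\sum_{\substack{q\in I\\ a\text{ shown in }q}}\bigl(\phi_{q,a}(o_q)-\beta\bigr)\le\ln v+c\ln\frac{md}{\beta}.
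\label{eq:lll}
\end{equation}
\item[(iii)] With $v=r$, \eqref{eq:lll} holds surely, even for adaptive input.
\end{enumerate}
\end{theorem}

\begin{proof}
The choice of $s$ gives $s\ge39$, $H\ge\max\{64,d/\beta\}$ and $\ln H\le c\ln(md/\beta)$. The sequence $(\omega_r)$ is independent of $\pi$, so $o_r$ is uniform. Given $\pi$, the scores in \eqref{eq:lll} are those that copy $\pi$ of $a$ assigns to $(\omega_q)$. It suffices to bound the scores of one fixed copy.

Stop the process after round $r$. We may assume that the copy has been shown, and we let $B_0$ be its latest block. Call a block \emph{alarmed} once $F_B\ge24\ln H$. From then on its counter never changes.

\emph{Step 1: reduction to $W_{B_0}$.} By \eqref{eq:score}, every score is at most $\ln m\le\ln H$. Hence $0\le F_B\le25\ln H$ always. It follows that the free rounds of $B$ lying in any one window have total score at most $25\ln H$.

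Now follow $\ln W$ along the blocks of the copy. It is non-negative, it grows by at least the score in a steered round, and it falls by at most $3\ln H$ when a block opens. A window containing $w$ rounds of the copy meets at most $w/s+2$ of its blocks. If the window ends at $r$, its total score is therefore at most
\begin{multline}
\ln W_{B_0}+28(w/s+2)\ln H\\
\le\ln W_{B_0}+\beta w+56\ln H.
\label{eq:path}
\end{multline}
So \eqref{eq:lll} holds whenever $W_{B_0}\le H^3v$.

\emph{Step 2: alarms are rare.} Let $M_B=e^{F_B}+s-n_B$, where $n_B$ counts the rounds of $B$ played so far. A free round of $B$ raises $e^{F_B}$ by at most $1$ in conditional expectation, by \eqref{eq:score} and $e^{[z]_+}\le e^z+1$. A steered round leaves $F_B$ unchanged. Thus $M_B$ is a non-negative supermartingale that starts at $s+1\le H$.

Fix $n$ blocks, no two of which share a round. Each round changes at most one of their variables $M_B$, so the product of these variables is a supermartingale. Markov's inequality gives
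\begin{equation}
\Prb[\text{all $n$ blocks are alarmed}]\le H^{-23n}.
\label{eq:alarm}
\end{equation}
In particular, a round is steered with probability at most $mdH^{-23}\le H^{-22}$. This completes (i).

\emph{Step 3: a large weight needs many alarms.} Call the opening of $B$ a \emph{carry} if $W_{B^-}>H^3$. Join two blocks if they share a steered round or are the two ends $B^-,B$ of a carry. Let $\mathcal X$ be the component of $B_0$, and let $\ell$ be the number of carries in it. Let $\mathcal I$ be a maximal family of alarmed blocks of $\mathcal X$, no two of which share a round, and put $n=|\mathcal I|$.

A block shares rounds with at most $H$ blocks, itself included. By maximality, $\mathcal X$ has at most $Hn$ alarmed blocks. Each steered round lies in an alarmed block, and either all or none of its blocks are in $\mathcal X$. So $\mathcal X$ has at most $sHn$ steered rounds.

At each earlier time, consider the sum of $W_B-1$ over those $B\in\mathcal X$ that are then the latest block of their copy. This sum starts at $0$ and changes as follows.
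\begin{itemize}
\item A steered round of $\mathcal X$ adds at most $md$. Indeed, the minimum in line~9 of Algorithm~\ref{alg:select} is at most $\sum_BW_B$ by \eqref{eq:score}, and each maximum with $1$ adds at most $1$.
\item A carry in $\mathcal X$ removes at least $H^3-1\ge H^2$.
\item Any other opening adds nothing, since the new weight is $1$. All other rounds leave the sum unchanged.
\end{itemize}
Consequently $W_{B_0}-1+H^2\ell\le md\cdot sHn=H^2n$, and so
\begin{equation}
W_{B_0}\le1+H^2n,\qquad\ell\le n.
\label{eq:energy}
\end{equation}
The same accounting gives $W_{B_0}\le1+mdr\le H^3r$ on every sample path. With \eqref{eq:path}, this proves (iii).

\emph{Step 4: counting the possible families $\mathcal I$.} Let $\Gamma$ be the graph in which two blocks are adjacent if they share a round or are consecutive blocks of one copy. It depends only on the input, and its degrees are at most $s(md-1)+2\le H-1$. Distances below refer to $\Gamma$.

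Suppose $n\ge1$. Mark the members of $\mathcal I$ and one end of each carry in $\mathcal X$. By \eqref{eq:energy}, at most $2n$ blocks are marked. Every block of $\mathcal X$ is alarmed, or contains a steered round, or is an end of a carry. In each case it is within distance $2$ of a marked block.

Since $\mathcal X$ is connected in $\Gamma$, the marked blocks are connected by hops of length at most $5$. Some connected subgraph of $\Gamma$ with at most $5(2n-1)+2<10n$ edges therefore contains $B_0$ and $\mathcal I$. It has at most $10n$ vertices, and they form the range of a $20n$-step walk from $B_0$ in which pauses are allowed. There are at most $H^{20n}$ such walks. Hence $\mathcal I$ belongs to a fixed list of at most $2^{10n}H^{20n}\le H^{22n}$ families.

By \eqref{eq:alarm}, $\Prb[|\mathcal I|=n]\le H^{-n}$. Thus $\Prb[|\mathcal I|>v]\le2H^{-v}\le e^{-v}$. Outside this event, \eqref{eq:energy} gives $W_{B_0}\le H^3v$, which proves (ii).
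\end{proof}

\begin{remark}[Arbitrary bad events]
Suppose each round sets a variable in $\mathbb Z_m$ that affects at most $d$ bad events. Each event depends on at most $w$ variables, has probability at most $p$ under uniform values, and is announced by the time its first variable is set. Score an event by the logarithm of the factor by which its conditional probability changes, or by $0$ once that probability vanishes. Take $\beta=1/(2w)$. An event that occurs has total score at least $\ln(1/p)$. So if $pv(mdw)^c\le1$, each event occurs with probability at most $e^{-v}$. This is an online form of the Lov\'asz local lemma.
\end{remark}

\subsection{Rounding on All Windows}
\label{sec:window}

\begin{theorem}[Unbiased two-sided rounding]
\label{thm:window}
Under Assumptions~\ref{ass:k} and~\ref{ass:obl}, lines 1--8 of Algorithm~\ref{alg:main} give $\E\widetilde x_t=x_t$. For each $i$, $t$ and $v\ge1$, with probability at least $1-e^{-v}$ all windows $I$ ending at $t$ satisfy
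\begin{equation}
\Bigl|\sum_{\tau\in I}(\widetilde y_{\tau,i}-y_{\tau,i})\Bigr|
\le\eps\sum_{\tau\in I}y_{\tau,i}+\frac{c}{2^b\eps}\ln\frac{kv}{\eps},
\label{eq:window}
\end{equation}
where $\widetilde y_\tau=C_\tau\widetilde x_\tau$. With $v=Nt$ this holds surely, without Assumption~\ref{ass:obl}.
\end{theorem}

\begin{proof}
Condition on the random bits of the quantizer and of all levels above $l$, for all slots. The whole input of level $l$ is then fixed, so Theorem~\ref{thm:lll} applies to it. Its signs have conditional mean zero, and the quantizer is unbiased. Hence $\E x_t^{(l)}=x_t$ at every level.

Apply \eqref{eq:lll} to each test $(i,g,\pm)$ of each level $l$, at that level's last round up to slot $t$, with $v+l+g+1$ in place of $v$. The total failure probability is at most $2\sum_{l\ge1,g\ge0}e^{-v-l-g-1}\le e^{-v}$. Assume that none of these bounds fails.

Fix $I$, and suppose that level $l$ shows the tests $(i,g,\pm)$ for $w$ pairs during $I$. By \eqref{eq:lll} and \eqref{eq:signscore}, the sum over these pairs satisfies
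\[
\Bigl|\sum\sigma u_i\Bigr|\le\lambda_l2^{-g}w+\frac{c\,(l+g)}{2^g\lambda_l}\ln\frac{kv}{\eps},
\]
and $2^{-g}w\le2\sum|u_i|$. Every paired coordinate of $x_\tau^{(l)}$ is at least $2^{-b-l}$. Summing over the pairs of one slot $\tau$ therefore gives
\begin{equation}
2^{-b-l}\sum|u_i|\le(C_\tau x_\tau^{(l)})_i.
\label{eq:pairs}
\end{equation}
Set $x_\tau^{(l)}=x_\tau^{(h_\tau)}$ for $l>h_\tau$. Let $Y_l=\sum_{\tau\in I}(C_\tau x_\tau^{(l)})_i$ and $Y=\sum_{\tau\in I}y_{\tau,i}$. Summing over $g$ and using \eqref{eq:pairs},
\[
|Y_{l-1}-Y_l|\le2\lambda_lY_l+\frac{c\,l^3}{2^{b+l}\eps}\ln\frac{kv}{\eps}.
\]
Quantization moves each coordinate by less than $2^{-b-h_\tau}$, so $|Y_{h_t}-Y|\le\sum_\tau N2^{-b-h_\tau}\le2^{-b}$. Put $R=\max_l|Y_l-Y|$. Since $\sum_l2\lambda_l\le\eps/2$, we obtain
\[
R\le\frac\eps2(Y+R)+\frac{c}{2^b\eps}\ln\frac{kv}{\eps}.
\]
Solving for $R$ proves \eqref{eq:window}. Each level plays at most $Nt$ rounds up to slot $t$, so the last claim follows from Theorem~\ref{thm:lll}(iii).
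\end{proof}

The theorem does not use the AoI dynamics. With $b=0$, it rounds any online fractional assignment with $k$-sparse contributions in $[0,1]$, and it controls packing and covering constraints together. Binary steps lose a constant factor in the additive term. For AoI we therefore stop at resolution about $\eps^2$, where this loss is negligible, and finish with one multiway step.

\subsection{Packet-Level Safety and the Main Theorem}
\label{sec:mainthm}

\begin{theorem}[PAoI-Round: safety, marginals, mean age]
\label{thm:main}
Let $\eps\in(0,1/6]$ and $b=\lceil2\log_2(1/\eps)\rceil$, and define
\[
K(v)=(1+c\eps)\ln v+c\ln(k/\eps).
\]
Under Assumptions~\ref{ass:safe}--\ref{ass:obl}, Algorithm~\ref{alg:main} satisfies, for all $t$, $i$ and $j$:
\begin{enumerate}
\item[(i)] $\Prb[\widehat A_t^i>K(v)D_i]\le e^{-v}$ for every $v\ge1$;
\item[(ii)] $\widehat A_t^i\le K(Nt)D_i$ surely, even without Assumption~\ref{ass:obl};
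\item[(iii)] $\Prb[J_t=j]=x_{t,j}$;
\item[(iv)] $\E\widehat A_t^i\le A_t^i+c\eps D_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $L=\ln(k/\eps)$ and drop the index $i$. Note that $\eps^{-2}\le m<2\eps^{-2}$. Given all the randomness of the coarsening, the input of the final selector is fixed and each of its outputs is uniform. Thus $J_t$ has conditional law $\widetilde x_t$, and (iii) follows from Theorem~\ref{thm:window}.

\emph{Parts (i) and (ii).} Both are trivial for $t=1$, so let $t\ge2$. Apply \eqref{eq:lll} at round $t-1$ of the final selector. Use $v+2$ in place of $v$ for the test $(i,1)$, and $v+g$ for the test $(i,2^{-g})$. Since $g\ge b\ge6$, the total failure probability is at most $e^{-v}/2$.

Multiply the inequality for $(i,\theta)$ by $\theta$ and add over $\theta$. The slack of a slot becomes $\theta\eps/m^2$, which is at most $\eps\widetilde y_\tau$ by \eqref{eq:theta}. Slots with $\widetilde y_\tau=0$ have $\widehat y_\tau=0$, and $\sum\theta=1+2/m$. So all windows $I$ ending at $t-1$ satisfy
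\[
\sum_{\tau\in I}\bigl((1-2\eps)\widetilde y_\tau-\Lambda\widehat y_\tau\bigr)\le\Bigl(1+\frac2m\Bigr)\ln v+cL.
\]
By Theorem~\ref{thm:window} with $v+1$ in place of $v$, except with probability $e^{-v}/2$ they also satisfy
\[
\sum_{\tau\in I}\widetilde y_\tau\ge(1-\eps)\sum_{\tau\in I}y_\tau-c\eps(\ln v+L).
\]
Combine the two bounds, use $(1-2\eps)(1-\eps)\ge1-3\eps$, and divide by $1-3\eps\ge1/2$. This gives
\[
\sum_{\tau\in I}(y_\tau-2\Lambda\widehat y_\tau)\le(1+c\eps)\ln v+cL.
\]
Lemma~\ref{lem:deficit} with $\kappa=2\Lambda\le2L$ proves (i). For $v=Nt$ every inequality used holds surely, which proves (ii).

\emph{Part (iv).} Let $\mathcal F_t$ be generated by the rotations and by all draws made before slot $t$. Put $\zeta_t=[y_t-\E(\widehat y_t\mid\mathcal F_t)]_+$, so that $0\le\zeta_t\le y_t$.

The difference $\widehat y_t-y_t$ is a sum of increments: one from quantization, one from each pair, and one from the final step. Quantization and free rounds have mean zero given all earlier draws. A steered pair at level $l$ lowers the service by at most $2^{-b-l}|u_i|$, and a steered final round lowers it by at most $\widetilde y_t$.

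These amounts are determined by the input of the selector concerned. Given that input, Theorem~\ref{thm:lll}(i) bounds the steering probability by $(\eps/(kl^2))^{22}$ at level $l$, and by $(\eps/k)^{22}$ in the final step. With \eqref{eq:pairs} and $\E x_t^{(l)}=x_t$, this yields $\E\zeta_t\le3(\eps/k)^{22}y_t$.

Part (i) implies $\E\widehat A_t^2\le cL^2D^2$. By Cauchy--Schwarz,
\[
\E[\zeta_t\widehat A_t]\le\bigl(y_t\,\E\zeta_t\bigr)^{1/2}\bigl(\E\widehat A_t^2\bigr)^{1/2}\le c\eps Dy_t.
\]
Since $\widehat A_t$ is $\mathcal F_t$-measurable, \eqref{eq:fluid} and \eqref{eq:packet} give
\[
\E\widehat A_{t+1}-A_{t+1}\le(1-y_t)(\E\widehat A_t-A_t)+y_t\cdot c\eps D.
\]
Induction on $t$ proves (iv).
\end{proof}

\begin{corollary}[Packet-level deadlines with no regret]
\label{cor:regret}
In the setting of Theorem~\ref{thm:main}, let $T\ge3$, $\delta\in(0,1)$ and
\[
K=(1+c\eps)\ln\ln(T/\delta)+c\ln(k/\eps).
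\]
With probability at least $1-\delta$, $\widehat A_t^i\le KD_i$ for all $i$ and all $t\le T+1$. If $(x_t)$ comes from OCO-PAoI-Hard under the hypotheses in Section~\ref{sec:assumptions} and the losses are affine, then every $u\in\bigcap_{t\le T}\mathcal K_t$ also satisfies
\[
\E\sum_{t\le T}f_t(e_{J_t})-\sum_{t\le T}f_t(u)\le\tfrac3{\sqrt2}\,G\sqrt T.
\]
\end{corollary}

\begin{proof}
A sensor with $\sum_{t\le T}y_{t,i}<1$ has $\widehat A_t^i\le3D_i$, by Lemma~\ref{lem:deficit} with $\kappa=1$. At most $kT$ other sensors exist, because $\sum_iy_{t,i}\le k$. Apply Theorem~\ref{thm:main}(i) to them for $2\le t\le T+1$, with $v=\ln(kT^2/\delta)$, and take a union bound. The first claim follows since $\ln v\le\ln\ln(T/\delta)+\ln(2+\ln k)$. For affine losses, Theorem~\ref{thm:main}(iii) gives $\E f_t(e_{J_t})=f_t(x_t)$, and \eqref{eq:source} applies.
\end{proof}

To meet packet-level deadlines $D_i^\star$, it thus suffices to keep the fluid ages below $D_i^\star/K$. Rescaling $\eps$ gives the form stated in the abstract. For large $T$, the choices $\delta=1/T$ and $\eps=1/\ln\ln T$ give $K=\ln\ln T+O(\log k+\log\log\log T)$.

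\subsection{Matching Lower Bound}
\label{sec:lower}

Call a trace \emph{evenly safe} if its matrices are $0/1$ and the following causal fluid rule meets all deadlines: split each slot equally among the transmitters with a non-zero column, if there are any.

\begin{theorem}[Lower bound for all causal schedulers]
\label{thm:lower}
Consider any causal, possibly randomized packet scheduler. Each statement below holds for some evenly safe trace with fan-out at most $k$ and a common deadline $D$.
\begin{enumerate}
\item[(i)] Let $0<\delta<\min\{2^{-16},k^{-2}\}$. On a trace fixed in advance, there are a sensor $i$ and a slot $t$ with
\[
\Prb\bigl[\widehat A_t^i>(\ln\ln\tfrac1\delta+\tfrac12\log_2k-5)D\bigr]>\delta.
\]
\item[(ii)] Let $T\to\infty$ and $k\le T^{1/4}$. On a trace fixed in advance, with probability $1-o(1)$,
\[
\max_{i,\,t\le T}\widehat A_t^i>(\ln\ln T+\tfrac12\log_2k-5)D.
\]
\item[(iii)] Let $N\ge2$ be a power of two. An adaptive trace with $k=1$ surely forces an age above $(\ln N-2)D$ within $N^3$ slots.
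\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Let $n=2^h\ge2$, $a=\lfloor\log_2k\rfloor$ and $D=n(n+1)$. Take $n$ groups of $2^a$ sensors, all initially \emph{active} and of age $1$. In phase $q$ the active sensors are divided into $n_q\ge2$ parts. The phase ends by deactivating $z_q$ of these parts, chosen uniformly at random.

At first the parts are the groups. Stage $p=0,\dots,h-1$ reduces the number of active groups from $2^{h-p}$ to $2^{h-p-1}$. It uses $\nu_p=\min\{2^p,2^{h-p-1}\}$ phases, which deactivate equally many groups. Then $a$ phases with $n_q=2$ and $z_q=1$ repeatedly halve the last group, leaving one \emph{survivor}.

Phase $q$ consists of $z_q$ periods, each of $\lfloor D/n_q\rfloor\ge n+1$ slots. The first slot of a period is \emph{contested}: for each part, one transmitter refreshes exactly that part. In the $j$-th of the next $n$ slots, one transmitter refreshes those members of group $j$ that will be inactive after this period. All other columns are zero, as are the matrices of the remaining slots.

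\emph{Fluid safety.} An active sensor that starts a period with age at most $D$ receives service $1/n_q$ in the contested slot. Up to the start of the next period, its age is then at most $(1-1/n_q)D+\lfloor D/n_q\rfloor\le D$. From its last active period onward, a sensor is fully refreshed at the same offset in every period. After the first such refresh its age is at most $D/2$. So the trace is evenly safe.

\emph{Duration.} In stage $p$, the sum of $z_q/n_q$ equals $\sum_{j=\nu_p+1}^{2\nu_p}1/j$. This is at most $\ln2$, and by the trapezoid rule it is at least $\ln2-1/(4\nu_p)$. Moreover $\sum_p1/\nu_p\le4$. The stages contain $n-1$ periods, and $D$ is even. Hence the total duration $T_0$ satisfies
\[
D(\ln n-1+\tfrac a2)-n\le T_0\le D(\ln n+\tfrac a2).
\]
Since $n\le D/3$, a survivor that is never refreshed ends with age above
\begin{equation}
D(\ln n+\tfrac a2-\tfrac43).
\label{eq:lowerage}
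\end{equation}

\emph{Probability.} The contested slots of phase $q$ serve at most $z_q$ parts. The random deactivation affects the trace only after the last of these slots. It therefore covers all the served parts with conditional probability at least $1/\binom{n_q}{z_q}$. If this happens in every phase, the survivor is never refreshed.

The product of the binomial coefficients counts the possible deactivation sequences. An outcome of stage $p$ assigns one of $\nu_p+1\le2^{p+1}$ labels to each of $n2^{-p}$ groups. Since $\sum_{p\ge0}(p+1)2^{-p}=4$, there are at most $16^n2^a$ sequences. So \eqref{eq:lowerage} is exceeded with probability at least $16^{-n}/k$.

\emph{The three claims.} For (i), let $n$ be the largest power of two with $16^{-n}>\sqrt\delta$. Then $n\ge2$, $16^{-n}/k>\delta$ and $n\ge\ln(1/\delta)/(4\ln16)$. The factor in \eqref{eq:lowerage} is at least $\ln\ln(1/\delta)+\frac12\log_2k-4.25$. By averaging, one fixed deactivation sequence achieves the required probability.

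For (ii), choose $n$ in the same way with $\delta=T^{-1/2}$. Append one slot that refreshes the survivor, so that all fluid ages remain at most $D$, and repeat the construction independently. There are $\Omega(T/\log^3T)$ repetitions, and each succeeds with conditional probability at least $T^{-1/2}$. So one succeeds with probability $1-o(1)$. The claim follows from $4.25+\ln2<5$ and averaging.

For (iii), take $n=N$ and $a=0$, and always include the served groups among those deactivated. Here $T_0\le N^3$.
\end{proof}

Corollary~\ref{cor:regret} and Theorem~\ref{thm:lower}(ii) together prove \eqref{eq:law}. The lower bound does not ask the scheduler to respect the fluid marginals, so preserving regret costs nothing to leading order. Part (iii) shows that randomization and Assumption~\ref{ass:obl} are both necessary for a doubly logarithmic factor. It also shows that Theorem~\ref{thm:main}(ii) has the optimal order when $T$ is polynomial in $N$.

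\subsection{Margin Safety for Short Packets}
\label{sec:margin}

When one packet provides little service, a small additive margin replaces the factor $K$.

\begin{theorem}[A small margin suffices]
\label{thm:margin}
Let Assumptions~\ref{ass:safe}--\ref{ass:obl} hold, and let all entries of all $C_t$ be at most $\eta\le1/e$. Fix $v\ge1$ such that $\eps:=\sqrt{\eta\ln(kv/\eta)}\le1/2$. There is a causal packet scheduler with marginals $x_t$ such that, for all $t$ and $i$,
\[
\Prb\bigl[\widehat A_t^i>A_t^i+c\eps D_i\bigr]\le e^{-v}.
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $b=0$ on the matrices with entries $C_{t,ij}A_t^i/(\eta D_i)\in[0,1]$. Drop the index $i$, and put $\gamma_t=y_tA_t/D$ and $\widehat\gamma_t=\widehat y_tA_t/D\le\widehat y_t$. Let $Z_1=0$ and $Z_{t+1}=[Z_t+\gamma_t-(1+2\eps)\widehat\gamma_t]_+$. Since $1+2\eps\ge1/(1-\eps)$ and $\eps\ge\eta$, Theorem~\ref{thm:window} gives
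\[
Z_t\le c\eta\eps^{-1}\ln(kv/\eps)\le c\eps
\]
with probability at least $1-e^{-v}$.

The excess $X_t=(\widehat A_t-A_t)/D$ satisfies $X_1=0$ and $X_{t+1}=(1-\widehat y_t)X_t+\gamma_t-\widehat\gamma_t$. If $X_t\le2\eps+Z_t$, then
\[
X_{t+1}\le2\eps+Z_t+\gamma_t-(1+2\eps)\widehat\gamma_t\le2\eps+Z_{t+1}.
\]
So $X_t\le2\eps+Z_t$ for all $t$, and the claim follows.
\end{proof}

Taking $v=\ln(NT/\delta)$ covers all sensors and slots. A fluid schedule that keeps the margin $c\eps D_i$ can then be executed with no packet-level miss of the original deadlines, with probability $1-\delta$. The margin variant of~\cite{zhangmo} produces such a schedule whenever its tightened safe sets are non-empty.

\section{Conclusion}

Executing a safe fluid AoI schedule with one packet per slot costs a factor $(1+o(1))\ln\ln T+\Theta(\log k)$ in the deadlines. PAoI-Round attains this factor on oblivious adversarial channels, with partial service and common observations, and it leaves expected affine losses unchanged. The local lemma and the window rounding theorem behind it do not depend on the AoI model.

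The guarantee takes fluid safety as a hypothesis and does not cover realized random erasures. Its absolute constants are large, and we have not evaluated the algorithm experimentally. Finding the exact coefficient of $\log k$, and a version with constants small enough for deployment, remain open.

\end{document}
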